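\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\DQ}{\mathbb{DQ}}
\newcommand{\st}{{\rm st}}
\newcommand{\I}{{\rm I}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[Thm]{Example}
\newtheorem{ReK}[Thm]{Remark}

\begin{document}

\title{A short proof of the minimax principle for eigenvalues of dual quaternion Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
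Dual quaternion Hermitian matrices arise in the formation control of rigid bodies. Ling, Qi and Yan characterized their eigenvalues by a minimax principle. In this paper, we prove that principle with one identity and one quaternion linear map from dimension $k$ to dimension $k-1$. The proof covers every constraint matrix, and needs no theory of rank or linear independence over the dual quaternions. We also show that the inner maximum in the minimax formula can fail to exist, so the outer minimum must be taken over the constraint matrices for which it does exist. These include all constraint matrices whose standard part has full column rank.

\medskip
\noindent\textbf{Key words.} Dual quaternion, Hermitian matrix, eigenvalue, Rayleigh quotient, minimax principle.
\end{abstract}

\section{Introduction}

The algebra of dual quaternions goes back to Clifford \cite{Cl73}. A unit dual quaternion records a rotation and a translation together, which explains the use of this algebra in robotics, computer graphics and formation control.

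Qi, Ling and Yan \cite{QLY22} equipped the dual numbers with a total order. Qi and Luo \cite{QL21} showed that a dual quaternion Hermitian matrix is unitarily similar to a diagonal matrix of dual numbers; symmetric dual number matrices had been treated by Gutin \cite{Gu20}. Then Ling, Qi and Yan \cite[Theorem 4.4]{LQY22} extended the Courant--Fischer minimax principle to these eigenvalues. A minimax principle for singular values was studied by Ling, He and Qi \cite{LHQ22}. The principle for eigenvalues was later used by Ling and Qi \cite{LQ24} for a Sturm theorem on dual complex matrices, and by Cui, Lu, Qi and Wang \cite{CLQW24} for an interlacing theorem on dual unit gain graphs.

The argument in \cite{LQY22} rests on two lemmas about extreme values of the Rayleigh quotient and a chain of inequalities between constrained optimization problems. It requires a vector in the span of the first $k$ eigenvectors which satisfies $k-1$ given linear constraints. This is where the dual case differs from the complex one: the Rayleigh quotient is defined only at appreciable vectors, that is, vectors with nonzero standard part. The existence of an appreciable solution is left implicit in \cite{LQY22}, whose Proposition 3.8 supplies a nonzero one. The count of equations and unknowns in the proof of \cite[Theorem 4.2]{CLQW24} likewise supplies a nonzero solution.

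This paper gives a shorter proof which includes this step. The idea is to do all the linear algebra on standard parts. The Rayleigh quotient of a vector is a weighted average of eigenvalues, and the standard part of the vector decides which eigenvalues occur. Moreover, $k-1$ dual quaternion constraints place at most $k-1$ quaternion conditions on that standard part. These two observations replace both lemmas, the chain of optimization problems, and any appeal to rank over the dual quaternions. No result of \cite{LQY22} is used. The general plan of expanding in eigenvectors and counting dimensions is classical \cite[Section 4.2]{HJ13}. Splitting a dual equation into two quaternion equations, and treating the second as a solvability condition, is also a familiar device; see, for example, \cite{XW23}.

Section \ref{Prelim} fixes the notation. Section \ref{Minimax} contains the proof. In Section \ref{Exist}, on which the proof does not depend, we show that the inner extrema in the minimax formulas need not exist, but do exist if the standard part of the constraint matrix has full column rank. Section \ref{Concl} concludes the paper.

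\section{Preliminaries}\label{Prelim}

\subsection{Quaternions and quaternion matrices}

We follow the notation of \cite{LQY22}. Thus $\Q$ is the skew field of quaternions, $\bar q$ is the conjugate of $q$, and $M^*$ is the conjugate transpose of $M$. We regard $\Q^m$ as a right vector space over $\Q$, so that left multiplication by a matrix is linear. We use two standard facts \cite{Ro14,Zh97}.
\begin{itemize}
\item[(Q1)] A linear map between finite-dimensional right vector spaces over $\Q$ satisfies $\dim(\text{domain})=\dim(\text{kernel})+\dim(\text{range})$.
\item[(Q2)] If $M\in\Q^{m\times m}$ is Hermitian, then $V^*MV$ is real and diagonal for some unitary $V\in\Q^{m\times m}$.
\end{itemize}

\subsection{Dual numbers}

The dual numbers form the ring $\D=\{a+b\epsilon \mid a,b\in\R\}$, where $\epsilon^2=0$. They are ordered lexicographically \cite{QLY22}: $a+b\epsilon\geq0$ if $a>0$, or if $a=0$ and $b\geq0$; and $\lambda\geq\mu$ if $\lambda-\mu\geq0$. Sums of nonnegative dual numbers are nonnegative. So are products, since $(a+b\epsilon)(c+d\epsilon)=ac+(ad+bc)\epsilon$. If $a>0$, then $a+b\epsilon$ has the positive inverse $a^{-1}-a^{-2}b\epsilon$.

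\subsection{Dual quaternions and dual quaternion matrices}

The ring of dual quaternions is $\DQ=\Q+\Q\epsilon$, in which every dual number is central. We write a scalar, vector or matrix over $\DQ$ as $M=M_\st+M_\I\epsilon$, where $M_\st$ and $M_\I$ have quaternion entries, and we put $M^*=M_\st^*+M_\I^*\epsilon$. We call $M$ \emph{appreciable} if its \emph{standard part} $M_\st$ is nonzero, and \emph{infinitesimal} otherwise. If $M$ is square and $M_\st$ is invertible, then $M$ has the inverse $M_\st^{-1}-M_\st^{-1}M_\I M_\st^{-1}\epsilon$. A square matrix $M$ is Hermitian if $M^*=M$, and unitary if $M^*M=MM^*=I$.

For $q\in\DQ$ we have $\bar qq=|q_\st|^2+2\,{\rm Re}(\bar q_\st q_\I)\epsilon\in\D$. Hence
\begin{equation}\label{square}
\bar qq\geq0,\qquad\text{and}\qquad \bar qq=0\ \text{ if }\ q_\st=0.
\end{equation}

Let $[\0]$ be the set of infinitesimal vectors, and let $N(M)=\{\vx\mid M\vx=\0\}$ be the null space of $M$ over $\DQ$. For $\vx\in\DQ^m\setminus[\0]$, the dual number $\|\vx\|^2=\vx^*\vx$ has a positive standard part. If $A\in\DQ^{m\times m}$ is Hermitian, then $\vx^*A\vx$ equals its own conjugate and so lies in $\D$. Thus we may define the \emph{Rayleigh quotient}
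\[
R_A(\vx)=\|\vx\|^{-2}(\vx^*A\vx)\in\D .
\]
A right eigenvalue of $A$ is a $\lambda\in\DQ$ such that $A\vx=\vx\lambda$ for some appreciable $\vx$.

\section{Minimax principle for dual quaternion Hermitian matrices}\label{Minimax}

The minimax principle is stated in terms of the unitary decomposition of Qi and Luo. To keep the paper self-contained, we recall it with a condensed form of their proof.

\begin{Thm}[{\cite[Theorem 4.1]{QL21}}]\label{Dec}
Every Hermitian $A\in\DQ^{m\times m}$ can be written as
\begin{equation}\label{dec}
A=U\diag(\lambda_1,\ldots,\lambda_m)U^*,
\end{equation}
where $U\in\DQ^{m\times m}$ is unitary and $\lambda_1\geq\cdots\geq\lambda_m$ are dual numbers. These numbers are precisely the right eigenvalues of $A$.
\end{Thm}

\begin{proof}
Apply (Q2) to $A_\st$, and then to the compression of $A_\I$ to each eigenspace of $A_\st$. This gives a unitary $V\in\Q^{m\times m}$ with $V^*AV=D+H\epsilon$, where $D=\diag(d_1,\ldots,d_m)$ is real, $H=(h_{ij})$ is Hermitian, and $h_{ij}=0$ whenever $i\neq j$ and $d_i=d_j$. Let $K$ have entries $h_{ij}/(d_j-d_i)$ where $d_i\neq d_j$, and $0$ elsewhere. Then $K^*=-K$, so $U=V(I+K\epsilon)$ is unitary, and
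\[
U^*AU=D+(H+DK-KD)\epsilon=\diag(d_1+h_{11}\epsilon,\ldots,d_m+h_{mm}\epsilon).
\]
Reordering the columns of $U$ gives (\ref{dec}), and these columns are eigenvectors. Conversely, if $A\vx=\vx\lambda$ with $\vx$ appreciable, then $U^*\vx$ has an invertible entry $y_i$, and $\lambda_iy_i=y_i\lambda$ gives $\lambda=\lambda_i$.
\end{proof}

We now come to the main theorem. Formulas (\ref{minmax}) and (\ref{maxmin}), with their optimal matrices, are those of \cite[Theorem 4.4]{LQY22}. A matrix with no columns is understood to impose no constraint.

\begin{Thm}\label{Main}
Let $A\in\DQ^{m\times m}$ be Hermitian, with any decomposition (\ref{dec}). Let $\vu_i$ be the $i$th column of $U$, and let $\vv_i=(\vu_i)_\st$. For $k=1,\ldots,m$ and every $B\in\DQ^{m\times(k-1)}$, the following hold.
\begin{itemize}
\item[(a)] There is an $\vx\in N(B^*)\setminus[\0]$ with $R_A(\vx)\geq\lambda_k$.
\item[(b)] If $B_\st=[\vv_1,\ldots,\vv_{k-1}]$, then $R_A(\vx)\leq\lambda_k$ for all $\vx\in N(B^*)\setminus[\0]$.
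\end{itemize}
Consequently,
\begin{align}
\lambda_k&=\min_{B\in\DQ^{m\times(k-1)}}\ \max_{\vx\in N(B^*)\setminus[\0]}R_A(\vx), && k=1,\ldots,m,\label{minmax}\\
\lambda_{m-k}&=\max_{C\in\DQ^{m\times k}}\ \min_{\vx\in N(C^*)\setminus[\0]}R_A(\vx), && k=0,\ldots,m-1,\label{maxmin}
\end{align}
where each outer extremum ranges over all matrices for which the inner one exists. The outer extrema are attained at $B=[\vu_1,\ldots,\vu_{k-1}]$ and $C=[\vu_{m-k+1},\ldots,\vu_m]$, and also at all matrices with the same standard parts as these.
\end{Thm}

\begin{proof}
The standard part of $U^*U=I$ shows that $\vv_1,\ldots,\vv_m$ are orthonormal in $\Q^m$. Let $\vx$ be appreciable and put $y_i=\vu_i^*\vx$, so that $(y_i)_\st=\vv_i^*\vx_\st$. By (\ref{dec}), $\vx^*A\vx=\sum_i\lambda_i\bar y_iy_i$ and $\vx^*\vx=\sum_i\bar y_iy_i$. Hence, by (\ref{square}),
\begin{equation}\label{average}
R_A(\vx)-\lambda_k=\sum_{i:\ \vv_i^*\vx_\st\neq0}(\lambda_i-\lambda_k)\,w_i,
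\qquad\text{where } w_i=\|\vx\|^{-2}\,\bar y_iy_i\geq0 .
\end{equation}

(a) Let $S\subseteq\Q^m$ be the span of $\vv_1,\ldots,\vv_k$, and let $W\subseteq\Q^{k-1}$ be the range of $B_\st^*$. The quaternion linear map
\begin{equation}\label{map}
S\longrightarrow W\oplus(\Q^{k-1}/W),\qquad \vp\longmapsto\big(B_\st^*\vp,\ B_\I^*\vp+W\big),
\end{equation}
goes from dimension $k$ to dimension $k-1$, so it vanishes at some $\vp\neq\0$. This means that $B_\st^*\vp=\0$, and that $B_\I^*\vp=B_\st^*\vq$ for some $\vq\in\Q^m$. Then $\vx=\vp-\vq\epsilon$ is appreciable, and
\[
B^*\vx=B_\st^*\vp+(B_\I^*\vp-B_\st^*\vq)\epsilon=\0 .
\]
Since $\vx_\st\in S$, only indices $i\leq k$ occur in (\ref{average}). Thus $R_A(\vx)\geq\lambda_k$.

(b) The standard part of $B^*\vx=\0$ reads $\vv_i^*\vx_\st=0$ for $i<k$. So only indices $i\geq k$ occur in (\ref{average}), and $R_A(\vx)\leq\lambda_k$.

By (a), every inner maximum in (\ref{minmax}) is at least $\lambda_k$. For the matrices in (b), parts (a) and (b) show that the inner maximum exists and equals $\lambda_k$. This proves (\ref{minmax}) and its attainment. Finally, $-A$ has the eigenvalues $-\lambda_m\geq\cdots\geq-\lambda_1$, with eigenvectors $\vu_m,\ldots,\vu_1$. Applying what we have proved to $-A$, with $k+1$ in place of $k$, gives (\ref{maxmin}) and its attainment.
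\end{proof}

\begin{ReK}
A direct count of equations would not prove (a). On the span of $\vu_1,\ldots,\vu_k$ over $\DQ$, the condition $B^*\vx=\0$ consists of $2k-2$ quaternion equations in $2k$ unknowns. This guarantees a solution space of dimension at least $2$. However, the infinitesimal vectors in that span form a space of dimension $k$, so for $k\geq2$ the count does not show that any solution is appreciable. The map (\ref{map}) avoids the problem because its only unknown is the standard part.
\end{ReK}

\section{Existence of the inner extrema}\label{Exist}

In \cite{LQY22}, formulas (\ref{minmax}) and (\ref{maxmin}) are written without comment on whether the inner extrema exist. The next example shows that the convention made explicit in Theorem \ref{Main} is needed for the formulas to be defined. It loses nothing, since Theorem \ref{Main}(a) holds for every $B$.

\begin{example}
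Let
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \epsilon\end{bmatrix}.
\]
Then $B^*\vx=0$ exactly when $x_2$ is infinitesimal. So $N(B^*)\setminus[\0]$ consists of the vectors $\vx=(1,q\epsilon)^\top\alpha$, with $q\in\Q$ and $\alpha\in\DQ$ appreciable. For these, $R_A(\vx)=2\,{\rm Re}(q)\epsilon$. The set of values is therefore $\R\epsilon$, which has no largest and no smallest element. It has no supremum in $\D$ either, because its upper bounds are the dual numbers with positive standard part.
\end{example}

This can happen only for degenerate constraints.

\begin{Prop}\label{Full}
Let $A\in\DQ^{m\times m}$ be Hermitian, and let $B\in\DQ^{m\times n}$ with $1\leq n<m$. If $B_\st$ has rank $n$, then $R_A$ attains a maximum and a minimum on $N(B^*)\setminus[\0]$.
\end{Prop}

\begin{proof}
Since $B_\st^*B_\st$ is invertible, so is $B^*B$. The matrix $P=I-B(B^*B)^{-1}B^*$ is Hermitian and idempotent. Its range is $N(B^*)$, which is nonzero by Theorem \ref{Main}(a). The only idempotents in $\D$ are $0$ and $1$, so Theorem \ref{Dec} gives $P=ZZ^*$ with $Z\in\DQ^{m\times s}$, $s\geq1$ and $Z^*Z=I$. Thus $\vz\mapsto Z\vz$ maps $\DQ^s\setminus[\0]$ onto $N(B^*)\setminus[\0]$, and $R_A(Z\vz)=R_{Z^*AZ}(\vz)$. Now apply the unconstrained cases of (\ref{minmax}) and (\ref{maxmin}) to $Z^*AZ$.
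\end{proof}

The optimal matrices in Theorem \ref{Main} have standard parts of full column rank. Hence (\ref{minmax}) and (\ref{maxmin}) also hold with $B$ and $C$ ranging only over such matrices, and then every inner extremum exists.

\section{Conclusion}\label{Concl}

We derived the minimax principle of Ling, Qi and Yan from the identity (\ref{average}) and the linear map (\ref{map}). The whole argument, including the unitary decomposition, relies only on the two standard facts (Q1) and (Q2) about quaternion matrices. It produces an appreciable test vector for every constraint matrix, and shows that the infinitesimal part of the optimal matrix $[\vu_1,\ldots,\vu_{k-1}]$ may be changed freely. We also showed that the inner extrema can fail to exist, and that they exist whenever the standard part of the constraint matrix has full column rank.

\end{document}
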